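# Phase transitions in the number of knots for spline estimation of single-index coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the profile spline estimator of the index in quantile and mean single-index coefficient models when the number $K$ of equally spaced knots lies between $n^{1/5}$ and $n^{1/2-\eta}$. We assume bounded covariates with a regular distribution, an index density bounded away from zero (as after trimming), and coefficient functions with Lipschitz derivatives. The spline coefficients are confined to a fixed box. The usual normal limit holds if and only if $K=o(n^{1/3})$, and the estimator is root-$n$ consistent if and only if $K=O(n^{1/3})$. For $K=o(n^{2/5})$ it is asymptotically normal with an additional variance term, which we estimate. At $K\asymp n^{2/5}$ the limit is the maximizer of a stationary Gaussian field with parabolic drift and is not normal. For larger $K$ normality returns, at the rate $n^{1/2}K^{-1/4}\{\log(K^{5/2}/n)\}^{1/4}$ and with a covariance that is no longer a sandwich.

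*Keywords:* B-splines; extremes of Gaussian fields; profile estimation; quantile regression; single-index coefficient models; undersmoothing

## 1. Introduction

The single-index coefficient model (SICM) of Xia and Li [19] lets the coefficients of a linear regression on $Z\in\mathbb R^p$ vary with one linear combination of a covariate $X\in\mathbb R^q$:
$$Y_i=\sum_{j=1}^p g_j(X_i^T\beta_0)Z_{ij}+e_i,\qquad i=1,\dots,n.$$
For $Z=1$ it is the single-index model studied by Ichimura [9] and Härdle, Hall and Ichimura [8]. A standard estimator replaces each $g_j$ by a spline with $K$ knots and minimizes a loss jointly in the index and the spline coefficients.

Zhao, Lian and Liang [21] developed this estimator for quantile regression. They established asymptotic normality of a local minimizer under a condition that implies $K^4\log n/n\to0$, which they attribute to their method of proof. Wang and Yang [18], for least squares, and Ma and He [12], for single-index quantile regression, also work with fewer than $n^{1/4}$ knots. The recent kernel expansion of Xu, Jia, Chen and Chen [20] describes the cost of finite smoothing, but requires a bandwidth of larger order than $n^{-1/5}$.

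One might expect such upper bounds to be removable. Undersmoothing is the usual protection against bias in semiparametric inference, and in the partially linear model least squares stays root-$n$ consistent even when $K$ is proportional to $n$ (Cattaneo, Jansson and Newey [2]). In the SICM, however, the parameter sits inside the spline basis. As the index moves, the spline fits a different part of the noise, and the optimizer exploits this.

In this paper, we determine the effect exactly, for the global minimizer and a class of losses that includes the check loss and least squares. Under the assumptions of Section 2, the profile criterion is the usual quadratic plus a random field of height $\sqrt K$ and correlation length $1/K$. The slope of this field competes with the score when $K\asymp n^{1/3}$. Its curvature competes with the Hessian when $K\asymp n^{2/5}$. Beyond that, the estimator is located by the extreme values of the field.

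A second variance term coming from a degenerate quadratic form is familiar from small-bandwidth asymptotics for average derivatives (Cattaneo, Crump and Jansson [1]) and from many weak moment conditions (Newey and Windmeijer [13]). Our first transition is the analogue of that phenomenon for profile splines. The second and the regime beyond it depend on the nonlinear behaviour of the quadratic form as the index moves. We know of no earlier treatment of either transition for this estimator.

The check loss is the main technical difficulty. Adding the usual Bahadur remainders over the knot intervals gives an error of order $K(K/n)^{1/4}$ in the criterion, which exceeds the effect we want to describe. We show that these remainders cancel, using the locality of splines and a Poisson representation of the sample.

Section 2 defines the estimator and states the results. Section 3 evaluates the limits in simple cases, and Section 4 discusses their scope. Proofs are in the Appendix.

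## 2. Single-index coefficient models with many knots

### 2.1. Estimation

Let $P$ be a law under which $Y=g(X^T\beta_0)^TZ+e$. Here $p\ge1$ and $q\ge2$ are fixed, $\|\beta_0\|=1$ and $\beta_{01}>0$. Let $\rho$ be a convex loss with left derivative $\psi$. The leading example is the check loss, for which $\psi(e)=\tau-I\{e\le0\}$.

Spline theory needs an index density that is bounded away from zero on the knot interval, which we take to be $[0,1]$. We therefore let the observations be i.i.d. from
$$P_n=P(\,\cdot\mid 0\le X^Tb_n\le1),$$
where the $b_n$ are nonrandom unit vectors close to $\beta_0$. The choice $b_n=\beta_0$ gives a fixed law $P_0$ with the usual density condition. Other choices allow trimming by an independent pilot estimate, conditionally on that estimate.

Let $B$ be the cardinal B-spline of order $s$, supported on $[0,s]$. Index values outside $[0,1]$ are reflected into it by $\pi(u)=\operatorname{dist}(u,2\mathbb Z)$. Let $a_\beta$ be the vector with blocks $B\{K\pi(X^T\beta)-k\}Z$, $1-s\le k\le K-1$, and put
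$$L_n(\beta)=\min_{\|\theta\|_\infty\le A_0}\sum_{i=1}^n\rho(Y_i-a_{\beta i}^T\theta).\tag{1}$$
The estimator $\hat\beta$ is any measurable global minimizer of $L_n$ over $\{\|\beta\|=1,\ \beta_1\ge0\}$.

Put $\nu=q-1$ and let the columns of $J$ be an orthonormal basis of $\beta_0^\perp$. We use the coordinates
$$\beta(d)=(1-\|d\|^2)^{1/2}\beta_0+Jd,\qquad \hat d=J^T\hat\beta,\qquad U=X^T\beta_0,\qquad V=J^TX.$$

### 2.2. Large sample properties

Write $F(y|X,Z)=-E\{\psi(e-y)|X,Z\}$ and $f=F'(0|X,Z)$. Our assumptions are as follows.

**(A1)** $Z$ is bounded. Under $P$, $X$ takes values in a compact convex set $\mathcal X$ whose interior contains $\{u\beta_0:0\le u\le1\}$. On $\mathcal X$, the density of $X$ and the eigenvalues of $E(ZZ^T|X=x)$ are bounded away from zero. The density, $E(fZZ^T|X=x)$ and $E\{\psi(e)^2ZZ^T|X=x\}$ are Lipschitz on $\mathcal X$.

**(A2)** $\sup_y\{\psi(y+1)-\psi(y)\}<\infty$, and the following hold uniformly in $(X,Z)$. The variable $\psi(e)$ is conditionally centred and sub-Gaussian, with conditional variance bounded away from zero. The function $F(\cdot|X,Z)$ has a Lipschitz derivative in a fixed neighbourhood of zero. The weight $f$ is bounded and bounded away from zero.

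**(A3)** $g$ has a Lipschitz derivative and is not constant on $[0,1]$. Also $s\ge3$ and $A_0>\max_j\sup_{[0,1]}|g_j|$.

**(A4)** $\|b_n-\beta_0\|=O(n^{-1/2}\log n)$, and $n^{1/5}\le K\le n^{1/2-\eta}$ for some $\eta>0$.

For the check loss, $f$ is the conditional error density at zero and (A2) follows from the density condition of [21]. No moments of $e$ are needed. For $\rho(e)=e^2/2$ we have $f=1$, and (A2) asks for centred, nondegenerate sub-Gaussian errors. Heteroscedasticity is allowed in both cases. Assumption (A1) asks more of the design than [21] does.

Let $p_0(u,v)$ be the density of $(U,V)$ under $P_0$. With $v_0=1$, define for $0\le j,k\le\nu$
$$M_{jk}(u)=\int v_jv_k\,E(fZZ^T|u,v)\,p_0(u,v)\,dv.$$
Define $N_{jk}$ in the same way with $\psi(e)^2$ in place of $f$, and write $M=M_{00}$.

As in [21], we project $W=V\,g'(U)^TZ$ onto the varying-coefficient functions of $U$, with weight $f$. The projection is $m(U)Z$, where the $j$th row of $m$ is $g'^TM_{j0}M^{-1}$. Extend $M$ and $m$ continuously by constants outside $[0,1]$, and set
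$$\tilde W=W-m(U)Z,\qquad \Phi=E_0(f\tilde W\tilde W^T),\qquad \Sigma=E_0\{\psi(e)^2\tilde W\tilde W^T\}.$$
The classical limit of $\sqrt n\,\hat d$ is $N(0,\Phi^{-1}\Sigma\Phi^{-1})$.

The new terms involve the reproducing kernel of the cardinal splines,
$$\mathcal K(x,y)=\sum_{k,l\in\mathbb Z}B(x-k)(\Gamma^{-1})_{kl}B(y-l),\qquad \Gamma_{kl}=\int B(x-k)B(x-l)\,dx.$$
With $\iint$ denoting integration over $(x,y)\in[0,1]\times\mathbb R$, let
$$\gamma(a,b)=\iint\mathcal K(x,y)\mathcal K(x+a,y+b),\qquad c_1=\iint(\partial_x\mathcal K)^2,\qquad c_2=\iint\partial_x\mathcal K\,\partial_y\mathcal K.$$
Put $A(u,v)=p_0(u,v)M(u)^{-1/2}E\{\psi(e)^2ZZ^T|u,v\}M(u)^{-1/2}$. For $t\in\mathbb R^\nu$ and $1\le j,k\le\nu$, define
$$R(t)=\frac12\int\operatorname{tr}\{A(u,v)A(u,v')\}\,\gamma(t^Tv,t^Tv')\,dv\,dv'\,du,$$
$$\Omega_{jk}=\int_0^1\operatorname{tr}\big(c_1M^{-1}N_{jk}M^{-1}N_{00}+c_2M^{-1}N_{j0}M^{-1}N_{0k}\big)\,du.$$
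The matrices $\Phi$, $\Sigma$ and $\Omega$ are positive definite (Lemma 6). Let $G$ be a continuous centred stationary Gaussian field with covariance function $R$.

With $\psi_i=\psi(e_i)$ and $\zeta_i=M(U_i)^{-1/2}Z_i$, the score and the sample field are
$$\xi_n=\frac1{\sqrt n}\sum_i\psi_i\tilde W_i,\qquad G_n(t)=\frac{\sqrt K}{n}\sum_{i<j}\psi_i\psi_j\,\zeta_i^T\zeta_j\,\mathcal K(KU_i+t^TV_i,\,KU_j+t^TV_j).$$
Finally, let
$$\lambda_n=K^3/n,\qquad \mu_n=K^{5/2}/n,\qquad r_n=(K/n)^{1/2}\log n.$$

**Theorem 1.** *Assume (A1)–(A4) and that $\log K/\log n$ converges. There is $c>0$ such that, with probability tending to one, $\|\hat\beta-\beta_0\|\le r_n$ and, for all $\|d\|\le r_n$,*
$$L_n\{\beta(d)\}-L_n(\beta_0)=\frac n2d^T\Phi d-\sqrt n\,d^T\xi_n-\sqrt K\{G_n(Kd)-G_n(0)\}+\epsilon_n(d),\tag{2}$$
*where $|\epsilon_n(d)|\le n^{-c}\{1+n\|d\|^2+\min(\lambda_n,\sqrt K)\}$.*

The first two terms of (2) are classical. The third produces three regimes.

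**Theorem 2.** *Assume (A1)–(A4).*

*(i) If $\mu_n\to0$, then*
$$(\Sigma+\lambda_n\Omega)^{-1/2}\,\Phi\,\sqrt n\,\hat d\ \xrightarrow{d}\ N(0,I_\nu).$$

*(ii) If $\mu_n\to\mu\in(0,\infty)$, then*
$$K\hat d\ \xrightarrow{d}\ \arg\max_t\{G(t)-t^T\Phi t/(2\mu)\}.$$
*The maximizer is almost surely unique. Its law has no atoms and is not normal.*

*(iii) If $\mu_n\to\infty$, then*
$$\Big\{\frac{\nu\,n^2\log\mu_n}{K\,R(0)}\Big\}^{1/4}\hat d\ \xrightarrow{d}\ N(0,\Phi^{-1}).$$

**Corollary 1.** *Assume (A1)–(A4). Then $\sqrt n\,\hat d\to N(0,\Phi^{-1}\Sigma\Phi^{-1})$ if and only if $K=o(n^{1/3})$, and $\hat\beta-\beta_0=O_p(n^{-1/2})$ if and only if $K=O(n^{1/3})$. If $K/n^{1/3}\to\infty$, every region of diameter $O_p(n^{-1/2})$ that contains $\hat\beta$ has coverage tending to zero.*

**Remark 1.** The normal law in (iii) does not come from a linearization of the estimator. The field has many competing peaks, and the upper tail of their heights is approximately exponential. A quadratic handicap therefore gives the location of the winning peak a Gaussian density.

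To use part (i) for inference, compute an auxiliary fit $(\check\beta,\check g)$ from (1) with $\lceil n^{1/5}\rceil$ in place of $K$. Let $\check e_i$ be its residuals and $\check J$ an orthonormal basis of $\check\beta^\perp$. Divide $[0,1]$ into bins of width $h=1/\lceil n^{1/10}\rceil$. Following Powell [15], put
$$\check f_i=\{\psi(\check e_i+h)-\psi(\check e_i-h)\}/(2h).$$
On each bin, estimate $M_{jk}$ by $(nh)^{-1}\sum\check f_i\check V_{ij}\check V_{ik}Z_iZ_i^T$. The sum is over observations with $\pi(X_i^T\check\beta)$ in the bin, $\check V_i=\check J^TX_i$ and $\check V_{i0}=1$. Estimate $N_{jk}$ likewise, with $\psi(\check e_i)^2$ in place of $\check f_i$.

Each of $\Phi,\Sigma,\Omega$ is the integral over $[0,1]$ of a polynomial in $g'$, $M^{-1}$, the $M_{jk}$ and the $N_{jk}$. Substitution gives $\hat\Phi,\hat\Sigma,\hat\Omega$.

**Proposition 1.** *Under (A1)–(A4) these estimators are consistent. If also $K=o(n^{2/5})$, then*
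$$n(\hat\beta-\beta_0)^T\check J\hat\Phi(\hat\Sigma+\lambda_n\hat\Omega)^{-1}\hat\Phi\check J^T(\hat\beta-\beta_0)\ \xrightarrow{d}\ \chi^2_\nu.$$

## 3. Illustrations

Table 1 lists the orders given by Theorem 2 when $K\asymp n^\kappa$.

**Table 1.** The index estimator under (A1)–(A4)

| $\kappa$ | Order of the error | Limit law |
|---|---|---|
| $[1/5,1/3)$ | $n^{-1/2}$ | normal, classical covariance |
| $1/3$ | $n^{-1/2}$ | normal, inflated covariance |
| $(1/3,2/5)$ | $n^{3\kappa/2-1}$ | normal, covariance $\propto\Phi^{-1}\Omega\Phi^{-1}$ |
| $2/5$ | $n^{-2/5}$ | not normal |
| $(2/5,1/2)$ | $n^{\kappa/4-1/2}(\log n)^{-1/4}$ | normal, covariance $\propto\Phi^{-1}$ |

**Example 1.** Let $Z=1$. Suppose that under $P_0$ the variables $U,V,e$ are independent, $U$ is uniform and $E_0V=0$. Put $\omega^2=E\psi(e)^2/f^2$, which is $\tau(1-\tau)/f^2$ for the check loss. In regime (i) the classical covariance is multiplied by
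$$1+\frac{c_1K^3\omega^2}{n\int_0^1g'^2}.$$

The constant $c_1$ is not small. Write $\mathcal K(x,y)=\sum_k\phi(x-k)\phi(y-k)$, where $\phi$ has orthonormal translates. Its Fourier transform has modulus at most one and squared integral $2\pi$, so $c_1=\int\phi'^2\ge\pi^2/3$. For $n=600$, $K=6$ and $\omega^2=\int g'^2$, the asymptotic factor already exceeds two.

**Example 2.** Let $e$ be independent of $(X,Z)$, with $p$ arbitrary. Then $\Sigma=f\omega^2\Phi$ and $R(0)=pf^2\omega^4/2$. In regime (iii) the classical covariance is multiplied by
$$\Big\{\frac{pK}{2(q-1)\log\mu_n}\Big\}^{1/2}.$$
This factor does not depend on the loss, the error law, the design, the coefficient functions or the spline order.

## 4. Conclusion and discussion

Under (A1)–(A4), the classical theory extends from $n^{1/4}$ knots to exactly $o(n^{1/3})$ knots. Past that point, undersmoothing first invalidates the usual standard errors and then lowers the rate. Corrected Wald inference is available for $K=o(n^{2/5})$.

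These are properties of joint minimization, and they are not lower bounds for the model. We have not treated $K$ of order $\sqrt n$ or larger, index densities that vanish at the ends of the knot interval, knots that move with $\beta$, or roughness penalties.

## Appendix: Technical proofs

Put $\sigma=(K/n)^{1/2}$, so that $K\sigma=\lambda_n^{1/2}$, and $\bar r=n^{-1/2}\log n$. Let $\kappa=\lim\log K/\log n$. The constants $c,C>0$ and $\varrho\in(0,1)$ may change between occurrences. Except in Lemma 2, $\beta=\beta(d)$ with $\delta=\|d\|\le r_n$, and a subscript $0$ in place of $\beta$ means $\beta_0$. Expectations over one observation are under $P_n$, with any fitted function held fixed.

Write $u_\beta=\pi(X^T\beta)$. The $k$th *cell* is the event $\{k\le Ku_\beta<k+1\}$. The *layer* consists of the index values within $Cr_n$ of $0$ or $1$.

We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for all $\varepsilon,D>0$ and large $n$,
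$$\Pr(|\xi|>n^\varepsilon a+n^{-D})\le n^{-D}.$$
The families to which we apply this notation depend on a bounded number of real parameters, with ranges and Lipschitz constants polynomial in $n$. A union bound over a fine grid therefore makes these bounds uniform in the parameters.

By standard spline approximation [5], there is a spline $g_K$ with $\|g_K-g\|_\infty\le CK^{-2}$ and $\|g_K'-g'\|_\infty\le C/K$ on $[0,1]$. Its coefficients $\theta_0$ are within $C/K$ of values of $g$, so they stay a fixed distance inside the box. Put $\varepsilon_\beta=a_\beta^T\theta_0-g(U)^TZ$. Since $K^{-2}\le\sigma$,
$$|\varepsilon_\beta|\prec\sigma,\qquad E\varepsilon_0^2\le C(K^{-4}+\bar r^3),\qquad|\varepsilon_\beta-\varepsilon_0|\le C\delta,\qquad\|a_\beta-a_0\|\le CK\delta.\tag{3}$$

**Lemma 1.** *(a) The density of $u_\beta$ is bounded and bounded away from zero on $[0,1]$.*

*(b) For $\varphi$ Lipschitz on $\mathcal X$, let $\varphi_\beta$ be the density of $E\{\varphi(X);u_\beta\in du\}$. At distance more than $C(\delta+\bar r)$ from $0$ and $1$, we have $|\varphi_\beta-\varphi_0|\le C\delta$. There $\varphi_0$ is $1+O(\bar r)$ times its counterpart under $P_0$, which is Lipschitz on $[0,1]$.*

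*(c) The eigenvalues of $H_\beta=nE(fa_\beta a_\beta^T)$ are of exact order $\sigma^{-2}$, and*
$$\|(H_\beta^{-1})_{kl}\|\le C\sigma^2\varrho^{|k-l|},\qquad|(\Gamma^{-1})_{kl}|\le C\varrho^{|k-l|}.$$

**Proof.** The radial function of a convex body is Lipschitz in the direction and the base point, as long as the base point stays in a compact subset of the interior. In polar coordinates about $u\beta$, the integral of a Lipschitz function over $\mathcal X\cap\{x^T\beta=u\}$ is thus Lipschitz in $(u,\beta)$. Trimming and reflection affect only sections within $C(\delta+\bar r)$ of the ends, apart from a normalizing factor. This proves (b) and the upper bound in (a).

For the lower bound, take a disc of small fixed radius about $u\beta$ in the section. The half on which $b_n^T(x-u\beta)\ge0$ survives trimming if $u\le1/2$, and the other half survives if $u>1/2$.

The eigenvalue bounds follow from (a), (A1) and the stability of B-splines. Both matrices in (c) are banded and well conditioned, so their inverses decay geometrically [6]. □

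**Lemma 2.** *With probability tending to one, $\|\hat\beta-\beta_0\|\le r_n$.*

**Proof.** Over the whole parameter set, $\Delta=a_\beta^T\theta-g(U)^TZ$ is bounded. The variable $\ell=\rho(e-\Delta)-\rho(e)$ satisfies $|\ell|\le C|\Delta|(1+|\psi(e)|)$. Its conditional mean is $\int_0^\Delta F$, which is of exact order $\Delta^2$ because $F$ is nondecreasing and (A2) holds.

Bernstein's inequality on a grid of size $\exp(CK\log n)$ gives, uniformly and with probability tending to one,
$$\Big|\sum_i\ell_i-nE\ell\Big|\le\tfrac12nE\ell+CK\log n.$$
Comparing the minimizer with $(\beta_0,\theta_0)$ and using (3), we get $E\hat\Delta^2\le C\sigma^2\log n$.

Choose $j$ and a smooth $\phi$, supported in the interior of the support of $P_0$, such that $\int g_j'(x^T\beta_0)\phi(x)\,dx\ne0$. For any bounded function $\tilde g$ and unit vector $w\perp\beta$,
$$\int\{\tilde g(x^T\beta)-g_j(x^T\beta_0)\}\,\partial_w\phi(x)\,dx=w^T\beta_0\int g_j'(x^T\beta_0)\phi(x)\,dx.$$
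Maximize over $w$, and use the Cauchy–Schwarz inequality and (A1). This gives $E\Delta^2\ge c\{1-(\beta^T\beta_0)^2\}$. The parameter set stays away from $-\beta_0$, so $E\Delta^2\ge c\|\beta-\beta_0\|^2$. □

We next replace the loss by a quadratic. Put $r(e,\Delta)=\int_0^\Delta\{\psi(e)-\psi(e-y)\}\,dy$. Then
$$\sum_i\{\rho(e_i-\Delta_i)-\rho(e_i)\}=Q(\Delta)+\operatorname{Rem}(\Delta),$$
where
$$Q(\Delta)=\frac n2E(f\Delta^2)-\sum_i\psi_i\Delta_i,\qquad\operatorname{Rem}(\Delta)=\sum_ir(e_i,\Delta_i)-\frac n2E(f\Delta^2).$$
For fixed $\beta$, the unconstrained minimum of $Q$ over $\theta$ is attained at
$$D_\beta=\varepsilon_\beta+a_\beta^TH_\beta^{-1}\{S_\beta-nE(fa_\beta\varepsilon_\beta)\},\qquad S_\beta=\sum_i\psi_ia_{\beta i}.\tag{4}$$
Let $\mathcal E(\beta)=L_n(\beta)-\sum_i\rho(e_i)-Q(D_\beta)$.

**Lemma 3.** *We have $\mathcal E(\beta)\prec\lambda_n^{1/2}+\lambda_n^{1/4}$. If $\kappa=1/3$ and $\delta\le n^{-2/5}$, then $\mathcal E(\beta)-\mathcal E(\beta_0)\prec n^{-1/30}$.*

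**Proof.** *Step 1: bounds on one cell.* By (A2) and the monotonicity of $\psi$, for $y,y'$ near zero,
$$E\{|\psi(e-y)-\psi(e-y')|^j\mid X,Z\}\prec|y-y'|,\qquad j=1,2.\tag{5}$$
Also $E\{r(e,y)|X,Z\}=fy^2/2+\Psi(y)$, where $\Psi(0)=0$ and $|\Psi'(y)|\le Cy^2$ near zero.

Suppose a function $\varphi$ of one observation has $|\varphi|\le Cw(1+|\psi(e)|)$ and $E(\varphi^2|X,Z)\prec w^2\alpha$. A cell contains $O(\sigma^{-2})$ observations on average, so Bernstein's inequality gives
$$\sum_{i\in\text{cell}}\varphi_i-nE(\varphi;\text{cell})\prec w(\sqrt\alpha/\sigma+1).\tag{6}$$
Only boundedly many spline coefficients are active on a cell. Hence (6) is uniform in those coefficients and in $\beta$, and may be applied to fitted values.

Similarly $\|S_\beta\|_\infty\prec1/\sigma$. By (3), (4) and Lemma 1(c), the coefficients of $D_\beta$ are within $O_\prec(\sigma)$ of $\theta_0$, and $\sup|D_\beta|\prec\sigma$. All these bounds also hold for a Poisson sample with intensity $nP_n$.

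*Step 2: the gain from leaving $D_\beta$.* Changing the coefficients of $D_\beta$ by $\vartheta$ changes the loss by the convex function
$$\Xi_\beta(\vartheta)=\tfrac12\vartheta^TH_\beta\vartheta+\operatorname{Rem}(D_\beta+a_\beta^T\vartheta)-\operatorname{Rem}(D_\beta).$$
Let $w_k$ be the norm of the blocks of $\vartheta$ within a suitable fixed distance of $k$, so that $\sum w_k^2\le C\|\vartheta\|^2$. Take $\|\vartheta\|\le c_0$, with $c_0$ a small constant. By (5) and (6) with $\alpha=\sigma+w_k$, cell $k$ contributes to the difference of remainders at most
$$O_\prec\big(w_k\sigma^{-1/2}+w_k^{3/2}\sigma^{-1}\big)+Cw_k^3\sigma^{-2}.$$
By Young's inequality this is at most $Cc_0w_k^2\sigma^{-2}+O_\prec(\sigma)$. Therefore
$$\Xi_\beta(\vartheta)\ge\tfrac14\vartheta^TH_\beta\vartheta-O_\prec(K\sigma),\qquad\|\vartheta\|\le c_0.$$
Now $\Xi_\beta(0)=0$ and $K\sigma^3\le n^{-1/4}$. By convexity every minimizer satisfies
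$$\|\vartheta\|^2\prec K\sigma^3.\tag{7}$$
The box constraint is thus inactive, and
$$\mathcal E(\beta)=\operatorname{Rem}(D_\beta)+\min\Xi_\beta,\qquad\min\Xi_\beta\prec K\sigma.$$

*Step 3: cancellation between cells.* Write $\operatorname{Rem}(D_\beta)=\sum_kT_k+nE\Psi(D_\beta)$, where
$$T_k=\sum_{i\in\text{cell }k}r(e_i,D_{\beta i})-nE\{r(e,D_\beta);\text{cell }k\}.$$
We have $nE\Psi(D_\beta)\prec n\sigma^3=K\sigma$, and (6) gives $T_k\prec\sqrt\sigma$.

It suffices to bound $\sum T_k$ for a Poisson sample. Indeed, conditioning on its size being $n$ multiplies probabilities by at most $C\sqrt n$, which preserves $\prec$. All variables in this step have polynomially bounded moments, so the exceptional events in $\prec$ are negligible in expectations too.

Delete the blocks of $H_\beta^{-1}$ with $|k-l|>\log^2n$ from (4). The resulting error is smaller than any power of $n$. Each $T_k$ then depends only on cells within $C\log^2n$ of $k$, and disjoint cells of a Poisson sample are independent. Truncate each $T_k$ at $n^\varepsilon\sqrt\sigma$, split the indices into $O(\log^2n)$ classes of independent terms, and apply Hoeffding's inequality. With $\mathbb E$ denoting expectation over the sample, this gives
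$$\sum_kT_k-\mathbb E\sum_kT_k\prec\sqrt{K\sigma}.$$

To bound the mean we use the Mecke formula [11, Theorem 4.1]. For a Poisson process $\mathcal N$ with intensity $nP_n$ it states that
$$\mathbb E\sum_{o\in\mathcal N}\varphi(o,\mathcal N)=n\int\mathbb E\,\varphi(o,\mathcal N\cup\{o\})\,dP_n(o).$$
Adding an observation changes $D_\beta$ at its own covariates by $w_\beta=a_\beta^TH_\beta^{-1}a_\beta\,\psi(e)\prec\sigma^2$. Hence
$$\mathbb E\sum_kT_k=n\,\mathbb E\,E\,I(D_\beta,w_\beta),\qquad I(D,w)=\int_0^w\{\psi(e)-\psi(e-D-y)\}\,dy.\tag{8}$$
Here the new observation is independent of the function $D_\beta$. Enlarge the range of integration to $|y|\le n^\varepsilon\sigma^2$ and apply (5). This shows that (8) is $O_\prec(n\sigma^3)=O_\prec(K\sigma)$, and proves the first assertion.

*Step 4: the critical window.* Let $\kappa=1/3$, $\delta\le n^{-2/5}$ and $\varsigma=n^{-1/15}$. Then $K\sigma\prec1$ and $K\delta+\delta/\sigma\prec\varsigma$. By (3), the entries of $H_\beta-H_0$ are $O_\prec(\varsigma\sigma^{-2})$ and those of $S_\beta-S_0$ are $O_\prec(\varsigma/\sigma)$. Consequently
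$$\sup|D_\beta-D_0|\prec\varsigma\sigma,\qquad w_\beta-w_0\prec\varsigma\sigma^2.$$
We use the cells of $\beta_0$ for both indices, which is possible because $K\delta\to0$. We also use the identity
$$I(D,w)-I(D',w')=\int_{w'}^w\{\psi(e)-\psi(e-D-y)\}\,dy+\int_0^{w'}\{\psi(e-D'-y)-\psi(e-D-y)\}\,dy.\tag{9}$$

Apply Step 3 to $\operatorname{Rem}(D_\beta)-\operatorname{Rem}(D_0)$. The terms in $\Psi$ differ by $O_\prec(n\varsigma\sigma^3)$. By (6) with $w=\varsigma\sigma$ and $\alpha=\sigma$, each cell term is $O_\prec(\varsigma\sqrt\sigma)$. By (5) and (9), the two means (8) differ by $O_\prec(n\varsigma\sigma^3)$. Thus $\operatorname{Rem}(D_\beta)-\operatorname{Rem}(D_0)\prec\varsigma$.

It remains to compare $\Xi_\beta$ and $\Xi_0$ on the set (7), where now $\|\vartheta\|\prec\sigma$. Their quadratic terms and their terms in $\Psi$ differ by $O_\prec(\varsigma)$. The rest of the difference is the centred sum of
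$$I(D_\beta,a_\beta^T\vartheta)-I(D_0,a_0^T\vartheta).$$
On cell $k$, (5) and (9) allow us to use (6) with $w=w_k$ and $\alpha=\varsigma\sigma$. The total is
$$O_\prec\big\{\sqrt K\,\|\vartheta\|\,(\sqrt{\varsigma/\sigma}+1)\big\}=O_\prec(\sqrt\varsigma+\sqrt\sigma).$$
The two minima therefore differ by $O_\prec(n^{-1/30})$. □

Let $\Pi_\beta$ be the projection onto $\{a_\beta^T\theta\}$ in $L^2(f\,dP_n)$, whose norm we denote by $\|\cdot\|_f$. Put $\Delta_\beta^*=(I-\Pi_\beta)\varepsilon_\beta$ and $k_\beta(i,j)=a_{\beta i}^TH_\beta^{-1}a_{\beta j}$. Completing the square gives
$$Q(D_\beta)=Q^*(\beta)-\sum_{i<j}\psi_i\psi_jk_\beta(i,j),\tag{10}$$
where
$$Q^*(\beta)=\frac n2\|\Delta^*_\beta\|_f^2-\sum_i\psi_i\Delta^*_{\beta i}-\frac12\sum_i\psi_i^2k_\beta(i,i).$$

**Lemma 4.** $Q^*(\beta)-Q^*(\beta_0)=\frac n2d^T\Phi d-\sqrt n\,d^T\xi_n+O_\prec\{n^{-c}(1+n\delta^2)\}$.

**Proof.** Put $\omega_n=K^{-1}+r_n^{1/2}$. We first show that
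$$\|\Delta_\beta^*-\Delta_0^*-d^T\tilde W\|_f\le C\delta\omega_n.\tag{11}$$
Write
$$\Delta_\beta^*-\Delta_0^*=(I-\Pi_\beta)(\varepsilon_\beta-\varepsilon_0)-(\Pi_\beta-\Pi_0)\varepsilon_0.$$
By (3) and Lemma 1(c), $\|\Pi_\beta-\Pi_0\|\le CK\delta$, so the last term has norm $O(\delta\omega_n)$.

Next, $\varepsilon_\beta-\varepsilon_0-d^TW$ is $O(\delta/K+\delta^2)$ outside the layer and $O(\delta)$ inside it. The layer has probability $O(r_n)$, so this difference also has norm $O(\delta\omega_n)$. Since $m$ is Lipschitz, $\|(I-\Pi_\beta)m(U)Z\|_f\le C\omega_n$.

By the definition of $m$ and Lemma 1(b), the density of $E(f\tilde WZ^T;u_\beta\in du)$ is $O(\delta)$ outside the layer and bounded inside it. Hence $\|\Pi_\beta\tilde W\|_f\le C\omega_n$, and (11) follows.

The function $\Delta_0^*$ is linear in $Z$ with coefficients depending on $U$. Only the layer contributes to its inner product with $\tilde W$. Together with (11), (3) and $K\ge n^{1/5}$, this gives
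$$|\langle\Delta_0^*,\Delta_\beta^*-\Delta_0^*\rangle_f|\le C\|\varepsilon_0\|_f\,\delta\omega_n\le n^{-1/2-c}\delta.$$
This bound and (11) handle the first term of $Q^*$. The function in (11) is $O_\prec(\sigma)$ in supremum norm. Bernstein's inequality therefore handles the second term, with error $O_\prec(\sqrt n\,\delta\omega_n+\sigma)$.

The diagonal sum has mean $\operatorname{tr}(H_\beta^{-1}H'_\beta)$, where $H_\beta'=nE\{\psi(e)^2a_\beta a_\beta^T\}$. It deviates from this mean by $O_\prec(\sqrt n\,\sigma^2)=O_\prec(n^{-\eta})$. By Lemma 1(b), the absolute entries of $H_\beta-H_0$ and of $H_\beta'-H_0'$ sum to $O\{n(\delta+\bar r)\}$, which bounds their trace norms. The mean therefore changes by at most
$$CK(\delta+\bar r)\le Cn^{-\eta}(\sqrt n\,\delta+\log n).\qquad\square$$

**Lemma 5.** *With $t=Kd$ and $\langle t\rangle=\min(\|t\|,1)$,*
$$\sum_{i<j}\psi_i\psi_j(k_\beta-k_0)(i,j)=\sqrt K\{G_n(t)-G_n(0)\}+O_\prec(n^{-c}\sqrt K\langle t\rangle).$$

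**Proof.** For weights $w_{ij}$ depending only on the covariates, the Hanson–Wright inequality [16] gives, conditionally on the covariates and for every $r\ge2$,
$$\Big\|\sum_{i<j}\psi_i\psi_jw_{ij}\Big\|_{L^r}\le C_r\Big(\sum_{i<j}w_{ij}^2\Big)^{1/2}.\tag{12}$$
Let $k_t^\circ(i,j)=\sigma^2\zeta_i^T\zeta_j\,\mathcal K(KU_i+t^TV_i,KU_j+t^TV_j)$, the kernel of $\sqrt K\,G_n(t)$.

By Lemma 1(c), each of $k_\beta$ and $k_t^\circ$ is at most $C\sigma^2$ times a factor that decays geometrically in the number of cells between its arguments. For $\|t\|\le1$, their increments from zero obey the same bound multiplied by $\|t\|$. For $k_\beta$ this uses (3) and
$$H_\beta^{-1}-H_0^{-1}=H_\beta^{-1}(H_0-H_\beta)H_0^{-1}.\tag{13}$$
Cells contain $O_\prec(\sigma^{-2})$ points, so for every $i$,
$$\sum_j(k_\beta-k_0)(i,j)^2+\sum_j(k_t^\circ-k_0^\circ)(i,j)^2\prec\sigma^2\langle t\rangle^2.\tag{14}$$
By (12) and (14), we may discard any collection of pairs, selected from the covariates, that all meet a set of $O_\prec(n^{1-c})$ points. We discard the pairs with a point in the layer or within $C\log^2n$ cells of it.

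Let $k$ be at least $\log^2n$ cells from the layer. Consider the block row $y_l=\sigma^2(\Gamma^{-1})_{kl}M(k/K)^{-1}$. Outside the layer, Lemma 1(b) gives, for the nonzero blocks,
$$\sigma^2(H_\beta)_{lj}=\Gamma_{lj}M(k/K)+O\{r_n+(1+|j-k|)/K\}.$$
In the layer, $y_l$ is smaller than any power of $n$. After increasing $\varrho$, we obtain
$$\|(yH_\beta)_j-I\{j=k\}I_p\|\le C(r_n+K^{-1})\varrho^{|j-k|}.$$
Multiplying by $H_\beta^{-1}$ yields the first bound below. The second follows in the same way from (13), when $\|t\|\le1$:
$$\|(H_\beta^{-1})_{kl}-y_l\|\le C\sigma^2(r_n+K^{-1})\varrho^{|k-l|},\qquad\|(H_\beta^{-1}-H_0^{-1})_{kl}\|\le C\sigma^2\delta\varrho^{|k-l|}.\tag{15}$$

The retained points are not reflected, and they satisfy
$$Ku_\beta=KU+t^TV+O(K\delta^2),\qquad K\delta^2\le n^{-c}\langle t\rangle.$$
Both $B$ and $M^{-1/2}$ are Lipschitz. By (15), $k_\beta-k_t^\circ$ therefore obeys the kernel bound above with an extra factor $n^{-c}$. For $\|t\|\le1$ so does its increment from zero: a change in the basis functions is multiplied by the first error in (15), and a change in the inverse is controlled by the second. The squares of $(k_\beta-k_t^\circ)-(k_0-k_0^\circ)$ over retained pairs thus sum to $O_\prec(n^{-c}K\langle t\rangle^2)$. Now apply (12). □

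**Proof of Theorem 1.** We claim that
$$\mathcal E(\beta)-\mathcal E(\beta_0)\prec n^{-c}\{1+n\delta^2+\min(\lambda_n,\sqrt K)\}.$$
For $\kappa<1/3$ this follows from the first part of Lemma 3. For $\kappa>1/3$, use also $\lambda_n^{1/2}\le n^{-c}\lambda_n$ and $\lambda_n^{1/2}\le n^{-\eta}\sqrt K$. For $\kappa=1/3$, use the second part when $\delta\le n^{-2/5}$. Otherwise $n\delta^2>n^{1/5}$ and the first part suffices.

Combine the claim with (10) and Lemmas 2, 4 and 5, noting that $\sqrt K\langle Kd\rangle\le n\delta^2+\min(\lambda_n,\sqrt K)$. □

We now turn to the limit laws. Note that $Kr_n=o(\sqrt K)$.

**Lemma 6.** *Theorem 1 remains true, on an enlarged probability space, for modified $\xi_n$ and $G_n$ with the following properties, uniformly over $\|t\|,\|t'\|\le\sqrt K$.*

*(a) $(\xi_n,G_n)$ is a sum of $N=\lfloor K^{1/4}\rfloor$ independent centred terms. Each contributes $O(N^{-1/2})$, in every $L^r$, to $\xi_n$, $G_n(t)$ and $\nabla G_n(t)$.*

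*(b) $G_n(t)$, $\nabla G_n(t)$ and $\{\nabla G_n(t)-\nabla G_n(t')\}/\|t-t'\|$ are bounded in every $L^r$.*

*(c) $\operatorname{Cov}\{G_n(t),G_n(t')\}=R(t-t')+O(n^{-c})$ and $\operatorname{Var}\nabla G_n(0)\to\Omega$. The vector $\xi_n$ has covariance $\Sigma$ and is uncorrelated with $G_n$.*

*Moreover, $\Phi,\Sigma,\Omega$ are positive definite, $R(t)=R(0)-t^T\Omega t/2+o(\|t\|^2)$ at zero, and for $t\ne0$ we have $R(t)<R(0)$ and $|R(t)|\le C/\|t\|$.*

**Proof.** The laws $P_n$ and $P_0$ are within $O(\bar r)$ in total variation and have the same conditional error law. We may therefore couple the sample, through its covariates, to a Poisson sample with intensity $nP_0$ so that the two differ in $O_\prec(\sqrt n)$ points. Use the latter sample. This changes $\xi_n$ by $O_\prec(n^{-1/4})$.

Divide the range of $U$ into $N$ equal intervals, and delete pairs whose points lie in different intervals. Apart from negligible terms, every such pair has a point within $CK^{-1/2}$ of an endpoint. There are $O_\prec(nK^{-1/4})$ such points. By (12) and (14), both changes are absorbed in the error of (2).

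The intervals contribute independently. Since $s\ge3$, the kernel $\mathcal K$, its gradient and the local Lipschitz constant of its gradient are all $O(\varrho^{|x-y|})$. Parts (a) and (b) follow from (12) and the moments of Poisson cell counts.

Only identical pairs contribute to the covariance. It therefore equals the integral, over points in a common interval, of
$$\frac K2\operatorname{tr}\{A(u,v)A(u',v')\}\,\mathcal K(Ku+t^Tv,Ku'+t^Tv')\,\mathcal K(Ku+t'^Tv,Ku'+t'^Tv').$$
Only $|u-u'|\le CK^{-1/2}$ matters. The radial argument of Lemma 1 gives, for $u,u'\in[0,1]$,
$$\int\sup_{|u'-u|\le h}\|A(u',v)-A(u,v)\|\,dv\le Ch.$$
For $Ku\in[j,j+1)$ we may thus replace $u$ and $u'$ in $A$ by $j/K$, and integrate $u'$ over $\mathbb R$. The total error is $O(n^{-c})$. Because $\mathcal K(x+1,y+1)=\mathcal K(x,y)$, the integral of the two kernels over $(u,u')$ is then
$$K^{-2}\gamma\{(t-t')^Tv,(t-t')^Tv'\}.$$
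Summing over $j$ gives a Riemann sum for $R(t-t')$.

The same calculation shows that the variance of $t^T\nabla G_n(0)$ tends to
$$\frac12\int\operatorname{tr}\{A(u,v)A(u,v')\}\iint(t^Tv\,\partial_x\mathcal K+t^Tv'\,\partial_y\mathcal K)^2\;dv\,dv'\,du=t^T\Omega t.$$
The statements about $\xi_n$ follow because the $\psi_i$ are conditionally independent and centred.

The inner integral above is at least $c_1(|t^Tv|-|t^Tv'|)^2$, so $\Omega$ is positive definite. If $d^T\tilde W=0$ almost surely, then (A1) gives $(d^TV)g'(U)=m(U)^Td$. This forces $d=0$, since $V$ has a conditional density and $g'\not\equiv0$. Hence $\Phi$ and $\Sigma$ are positive definite.

The expansion of $R$ follows by dominated convergence from
$$\gamma(0,0)-\gamma(a,b)=\tfrac12\iint\{\mathcal K(x+a,y+b)-\mathcal K(x,y)\}^2.$$
Also $|\gamma(a,b)|\le C\varrho^{|a-b|}$, and $A$ is bounded with compact support. This gives $|R(t)|\le C/\|t\|$. Finally, $R(t)=R(0)$ would imply $R(jt)=R(0)$ for all integers $j$, contradicting this decay. □

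Parts (a)–(c), Lyapunov's theorem and Kolmogorov's criterion show that $(\xi_n,G_n)\to(\xi,G)$ in distribution, with $G_n$ converging in $C^1$ on compact sets. Here $\xi\sim N(0,\Sigma)$ is independent of $G$, and $\nabla G(t)\sim N(0,\Omega)$.

For regime (iii) we use two classical facts (Piterbarg [14, Sections 7 and 14]). Let $\tilde G$ be a continuous centred stationary Gaussian field on $\mathbb R^\nu$ with unit variance. Suppose its correlation has a nondegenerate quadratic expansion at zero, is below one elsewhere, and is $o(1/\log\|t\|)$ at infinity. Then, for some $c_*>0$,
$$\Pr\Big(\max_{[0,1]^\nu}\tilde G>x\Big)\sim c_*x^{\nu-1}e^{-x^2/2},\qquad x\to\infty.\tag{16}$$
If $\ell_T$ is the large root of $c_*T^\nu\ell^{\nu-1}e^{-\ell^2/2}=1$, then
$$\Pr\Big\{\ell_T\Big(\max_{[0,T]^\nu}\tilde G-\ell_T\Big)\le x\Big\}\to\exp(-e^{-x}),\qquad T\to\infty.\tag{17}$$
By Lemma 6 these apply to $\tilde G=G/\sqrt{R(0)}$. Put $Y_T(y)=\ell_T\{\tilde G(Ty)-\ell_T\}$ and $\Lambda(\mathcal A)=\int_{\mathcal A}e^{-y^T\Phi y/2}\,dy$.

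**Lemma 7.** *Let $\mathcal A$ be a bounded nondegenerate box, and let $\mathcal D_T$ be centred balls with radii tending to infinity. The suprema of $Y_T(y)-y^T\Phi y/2$ over $\mathcal A$ and over $\mathcal D_T\setminus\mathcal A$ converge jointly to independent variables with distribution functions $\exp\{-\Lambda(\mathcal A)e^{-x}\}$ and $\exp\{-\Lambda(\mathcal A^c)e^{-x}\}$.*

**Proof.** For fixed $h>0$, $\ell_T(\ell_{hT}-\ell_T)\to\nu\log h$. Hence (17) gives $\Pr(\max_{\mathcal Q}Y_T\le x)\to\exp(-|\mathcal Q|e^{-x})$ for every cube $\mathcal Q$.

The maxima over finitely many disjoint closed cubes are asymptotically independent. To see this, note that the correlations between their dilates are at most $\epsilon_T=C/T$ in absolute value. Add an independent $N(0,\epsilon_T)$ variable to $\tilde G$ on each cube. Compare the result with independent copies of $\tilde G$ on the cubes, all shifted by one common $N(0,\epsilon_T)$ variable. Covariances agree within cubes and are ordered between cubes, so Slepian's inequality [17] bounds the joint distribution function on one side. Exchanging the common and the separate shifts bounds it on the other. The shifts are negligible because $\ell_T\sqrt{\epsilon_T}\to0$.

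By (16) and a union bound, $\Pr(\max_{\mathcal Q}Y_T>x)\le Ce^{-x/2}$ for every unit cube and $x\ge0$. With the quadratic drift, the region outside a large fixed box is therefore uniformly negligible.

Inside that box, fill $\mathcal A$ and its complement with small disjoint closed cubes. Cover the remainder by cubes of small total volume, which are negligible by a union bound. As the mesh shrinks, the product of the limiting probabilities tends to $\exp\{-\Lambda(\mathcal A)e^{-x_1}-\Lambda(\mathcal A^c)e^{-x_2}\}$. □

**Proof of Theorem 2.** Passing to subsequences, we may assume that $\log K/\log n$ converges and that $\lambda_n$ converges in $[0,\infty]$.

By Lemma 6(b) and Kolmogorov's criterion, the suprema of $|G_n|$ and $\|\nabla G_n\|$ over unit cubes have bounded moments of all orders. Summing over cubes with a moment of order greater than $\nu$ gives
$$|G_n(t)-G_n(0)|\le O_p(1)\|t\|\qquad\text{uniformly for }\|t\|\le Kr_n.$$
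Since $L_n(\hat\beta)\le L_n(\beta_0)$, Theorem 1 yields $\hat d=O_p(\alpha_n)$, where $\alpha_n=\{(1+\lambda_n)/n\}^{1/2}$.

(i) Here $K\alpha_n\to0$. Uniformly for bounded $y$,
$$\frac{L_n\{\beta(\alpha_ny)\}-L_n(\beta_0)}{1+\lambda_n}=\frac12y^T\Phi y-y^T\,\frac{\xi_n+\lambda_n^{1/2}\nabla G_n(0)}{(1+\lambda_n)^{1/2}}+o_p(1).$$
It follows that
$$\Phi\sqrt n\,\hat d=\xi_n+\lambda_n^{1/2}\nabla G_n(0)+o_p\{(1+\lambda_n)^{1/2}\}.$$
The joint convergence of $\xi_n$ and $\nabla G_n(0)$ proves (i).

For the other two parts, $\min(\lambda_n,\sqrt K)\le\sqrt K$, and the score term divided by $\sqrt K$ is $O_p\{K^{-1/4}(\|t\|^2/\mu_n)^{1/2}\}$. Thus (2) becomes
$$\frac{L_n(\beta_0)-L_n\{\beta(t/K)\}}{\sqrt K}=G_n(t)-G_n(0)-\frac{t^T\Phi t}{2\mu_n}+O_p(n^{-c})\Big(1+\frac{\|t\|^2}{\mu_n}\Big).\tag{18}$$

(ii) Now $K\hat d=O_p(1)$, and (18) converges on compact sets. The limit tends to $-\infty$ at infinity. It is a continuous Gaussian process whose increments have positive variance, so its maximizer $t^*$ is almost surely unique [10, Lemma 2.6]. The argmax theorem [10, Theorem 2.7] gives $K\hat d\to t^*$.

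The event $t^*=t$ requires $\nabla G(t)=\Phi t/\mu$, which has probability zero. Gaussian tail bounds on unit cubes give $\Pr(\|t^*\|>x)\le C\exp(-cx^4)$. No normal law other than a point mass has such tails.

(iii) Choose $T\to\infty$ with $T^2\ell_T=\mu_n\sqrt{R(0)}$. Since $\sup|G_n|\prec1$, (18) shows that for every $\varepsilon>0$ we have $\|K\hat d\|^2\le n^\varepsilon\mu_n$ with probability tending to one. For small $\varepsilon$ this ball lies within $\|t\|\le Kr_n$, and on it the error in (18) is $o_p(1/\ell_T)$. Hence $\hat y=K\hat d/T$ maximizes
$$\ell_T\{G_n(Ty)/\sqrt{R(0)}-\ell_T\}-y^T\Phi y/2\tag{19}$$
up to $o_p(1)$, over a ball whose radius tends to infinity.

We transfer Lemma 7 to (19) with the following result ([3, Proposition 2.1] and [4, Proposition 2.1]). Let $S$ be a sum of $N$ independent centred vectors in $\mathbb R^D$, $D\ge3$, whose coordinates are bounded by $bN^{-1/2}$, $b\ge1$. Let $S'$ be a centred Gaussian vector whose covariance differs from that of $S$ by at most $\epsilon$ entrywise. If all coordinate variances are bounded and bounded away from zero, then
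$$\sup_z|\Pr(S\le z)-\Pr(S'\le z)|\le C\big[\{b^2\log^7(DN)/N\}^{1/6}+\epsilon^{1/2}\log D\big].\tag{20}$$

Take $n^{-1}$-nets, in the variable $t$, of the two regions in Lemma 7. They have polynomial size. The discretization errors are $O_\prec(n^{-1})$, because the gradients of $G_n$ and $G$ are $O_\prec(1)$ there.

By Lemma 6(a), truncating the summands at $n^{\varepsilon'}N^{-1/2}$ and recentring has a negligible effect for every $\varepsilon'>0$. By Lemma 6(c), $\epsilon=O(n^{-c})$. The bound (20) therefore tends to zero when $\varepsilon'$ is small. So the suprema of (19) over $\mathcal A$ and over its complement have the joint limit in Lemma 7.

For those two independent Gumbel variables, the first exceeds the second with probability $\Lambda(\mathcal A)/\Lambda(\mathbb R^\nu)$, and ties have probability zero. Thus $\hat y\to N(0,\Phi^{-1})$. Finally $\ell_T^2\sim2\nu\log T\sim\nu\log\mu_n$, so
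$$K/T\sim\big[\nu n^2\log\mu_n/\{KR(0)\}\big]^{1/4}.\qquad\square$$

**Proof of Corollary 1.** Argue along subsequences on which $\lambda_n$ and $\mu_n$ converge in $[0,\infty]$. If $\lambda_n\to\lambda<\infty$, the limiting covariance is $\Phi^{-1}(\Sigma+\lambda\Omega)\Phi^{-1}$, which is classical only for $\lambda=0$. If $\lambda_n\to\infty$, the normalization in each part of Theorem 2 is $o(\sqrt n)$ and the limit has no atom at zero. Hence $\sqrt n\,\|\hat d\|\to\infty$ in probability. □

**Proof of Proposition 1.** For the auxiliary fit, $\sigma\asymp n^{-2/5}$. By Lemma 2 and Steps 1 and 2 of Lemma 3, its index and each of its coefficients are within $n^\varepsilon\sigma$ of $\beta_0$ and $\theta_0$, with probability tending to one. Hence $\|\check g'-g'\|_\infty=o_p(1)$ on $[0,1]$. With probability tending to one, all fitted indices and residuals are also within $\epsilon=n^{-1/3}$ of $U_i$ and $e_i$. The statistic does not depend on the choice of $\check J$, so we may take $\check J\to J$.

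By monotonicity, $\check f_i$ lies between the two variables
$$\{\psi(e_i+h\pm\epsilon)-\psi(e_i-h\mp\epsilon)\}/(2h),$$
whose conditional means are $f_i+o(1)$, uniformly. Also
$$|\psi(\check e_i)^2-\psi_i^2|\le C(1+|\psi_i|)\{\psi(e_i+\epsilon)-\psi(e_i-\epsilon)\},$$
and the right side has conditional mean $o(1)$ by (5).

Observations that can change bins lie within $\epsilon=o(h)$ of a bin boundary, and contribute $o(1)$ in expectation. Each bin average of the bounding variables has variance $O\{1/(nh^3)\}$, and there are $1/h$ bins. Since $nh^4\to\infty$, Chebyshev's inequality shows that the estimates of $M_{jk}$ and $N_{jk}$ are uniformly consistent. The three matrices are therefore consistently estimated.

Finally $\check J^T(\hat\beta-\beta_0)=\hat d+o_p(\|\hat d\|)$, and the eigenvalues of $(\Sigma+\lambda_n\Omega)/(1+\lambda_n)$ are bounded and bounded away from zero. The chi-square limit follows from Theorem 2(i). □
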